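# LOWER BOUNDS FOR MEMORYLESS QSGD IN HIGH DIMENSION: WHEN STEP-SIZE SCHEDULES ARE ENOUGH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In compressed gradient descent, workers quantize their gradients and a server combines the messages using a step-size schedule. We ask how much a more elaborate server could gain from the same workers. We consider $n\ge2$ smooth losses with a strongly convex average, and workers that apply QSGD with variance parameter $\omega\ge20$ and fresh private randomness. For a large condition number $\kappa$, a small target error $\epsilon$ and high dimension, every server needs $\Omega((\omega/n)\kappa\log(1/\epsilon))$ rounds, even if the losses are convex and share a minimizer. Without convexity of the individual losses, $\kappa$ becomes $\kappa^2$. We also bound the cost of heterogeneity from below. In this regime, when $n\le\omega$, compressed gradient descent with a two-phase schedule attains all these bounds up to absolute constants.

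***Index Terms*—** Distributed optimization, quantization, lower bounds, step-size schedules, acceleration.

## 1. INTRODUCTION

A basic way to minimize $F=\frac1n\sum_i f_i$ over a network is the compressed gradient method

$$x_{k+1}=x_k-\gamma_k\frac1n\sum_{i=1}^nQ(\nabla f_i(x_k)),\tag{1}$$

where $Q$ is an unbiased quantizer with relative variance $\omega$, such as QSGD [2]. Its workers are *memoryless*: each message depends only on the current gradient. Khirirat, Wang, Magnússon and Johansson [1] analyze (1) through the recursion

$$V_{k+1}\le(1-A\gamma_k)V_k+\gamma_k^2B\tag{2}$$

and obtain an $\mathcal O(1/k)$ rate. Sharper analyses are available [3, 4], but the compression term in their complexity remains linear in the condition number $\kappa$.

There are reasons to expect that a better server could reduce this term. With a single worker, momentum gives a $\sqrt\kappa$ dependence. So does ADIANA, whose workers store a reference vector and compress differences [5]. When all losses share a minimizer, the compression noise vanishes at the solution, and this storage may seem unnecessary.

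Existing lower bounds do not settle the question. The closest ones [6, 7, 8] use a worst-case compressor and also cover methods with worker memory. For independent compressors and strongly convex problems, the bound has order $\omega+(1+\omega/\sqrt n)\sqrt\kappa$ up to logarithms [8]. The bounds of [9] for quantized gradients, and the obstruction to acceleration under interpolation in [10], rely on stochastic oracles. In our setting the local gradients are exact and their norms are transmitted exactly. The server can also steer a worker toward points where its noise is small.

**Contributions:** We prove lower bounds for QSGD itself, against arbitrary adaptive and randomized servers. Let $\mu$ be the strong convexity parameter, $R$ the initial scale, and $\sigma$ the heterogeneity at the optimum. Set $p=1$ for convex losses and $p=2$ otherwise. For $n\ge2$, $\omega\ge20$, large $\kappa$ and $R^2/\epsilon$, and dimension $d\ge\omega\kappa^p\log(R^2/\epsilon)$, reaching mean squared error $\epsilon$ takes

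$$\Omega\left(\frac\omega n\left[\kappa^p\log\frac{R^2}\epsilon+\frac{\sigma^2}{\mu^2\epsilon}\right]\right)$$

rounds. Method (1) matches this when $n\le\omega\kappa^{p-1}$, and server momentum matches it when $n\le\omega\kappa^{p-1/2}$. The lower bounds are our contribution. The upper bounds follow from known techniques [3, 4, 11], and we include short proofs.

**Notation:** We write $x^j$ for the $j$th entry of $x\in\mathbb R^d$, $\|x\|$ for its Euclidean norm, and $\mathbf 1$ for the all-ones vector. The projection of $x$ onto $\mathbf 1^\perp$ is $\bar x$. Relative entropy is denoted by $\mathrm{KL}$. The letters $c,C$ denote positive absolute constants, which we have not tried to optimize.

## 2. CENTRAL LEMMAS: INFORMATION IN A MASKED GRADIENT

For $z\in\mathbb R$, let $P_z(i)=(1-|z-i|)_+$, $i\in\mathbb Z$, be the law of unbiased rounding of $z$. QSGD with $s$ levels encodes $v\neq0$ as the *message* $(\|v\|,Z)$, where

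$$Z^j\sim P_{z^j}\ \text{independently},\qquad z^j=sv^j/\|v\|.$$

The zero vector is encoded as $(0,0)$. The decoded vector $Q(v)=\|v\|Z/s$ is unbiased. Since $\mathrm{Var}(Z^j)\le|z^j|$,

$$\mathbf E\|Q(v)-v\|^2\le\omega\|v\|^2,\qquad\omega:=\sqrt d/s.\tag{3}$$

The experiments of [1] use $s=1$. We assume $\omega\ge20$, so $d\ge400$.

A *server with $N$ messages* makes at most $N$ adaptive queries $(i,x)$ and then outputs $\hat x$. Each query returns a message for $\nabla f_i(x)$, generated with fresh randomness that the server does not see. The server has unlimited memory and computation. This model includes all $k$-round methods with $N=nk$, even those that send different points to different workers.

Our hard gradients consist of a large known part, the mask, and a small part that depends on the solution. The first lemma shows that $Z$ then reveals little.

**Lemma 1.** *Let $0<\theta\le1/4$ and $M>0$. Suppose that $\|v-a\|_\infty\le\delta$ and*

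$$\delta\le\theta M,\qquad M\le|v^j|\le7M\ \text{ for all but at most }\theta d\text{ indices }j.\tag{4}$$

*There is a law $\Pi$, depending only on $(\|v\|,a,\delta)$, such that $\mathrm{KL}(\mathrm{Law}(Z)\,\|\,\Pi)\le13\theta^2d/\omega$.*

*Proof.* Put $\zeta^j=sa^j/\|v\|$ and $\eta=s\delta/\|v\|$. Let $\Pi$ be the product of the laws

$$\pi_j=\tfrac12(P_{\zeta^j-\eta}+P_{\zeta^j+\eta}).$$

By (4), $\|v\|\ge M\sqrt{d/2}$. Hence $\beta:=sM/\|v\|\le\sqrt2/\omega$ and $\eta\le\theta\beta$.

For every $j$ we have $P_{z^j}\le4\pi_j$. Indeed, if $i\notin[\zeta^j-\eta,\zeta^j+\eta]$, then $z\mapsto P_z(i)$ is monotone on this interval. Otherwise $\pi_j(i)\ge1/4$. Also $\|P_z-P_{z'}\|_1\le2|z-z'|$, so $\|P_{z^j}-\pi_j\|_1\le2\eta$. Bounding relative entropy by the $\chi^2$ divergence gives

$$\mathrm{KL}(P_{z^j}\|\pi_j)\le3\|P_{z^j}-\pi_j\|_1\le6\theta\beta.$$

If $M\le|v^j|\le7M$, then $3\beta/4\le|\zeta^j|\le0.52$, and the interval contains no integer. In this case $\pi_j=P_{\zeta^j}$, and

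$$\mathrm{KL}(P_{z^j}\|\pi_j)\le\frac{\eta^2}{|\zeta^j|(1-|\zeta^j|)}\le3\theta^2\beta.$$

We use the first bound for the exceptional indices and the second for the rest. The sum is at most $9\theta^2\beta d\le13\theta^2d/\omega$. □

The mask must shrink as the server approaches the solution, so we work across scales. Let

$$\mathcal S=\{w\in\mathbf 1^\perp:\|w\|^2=d\},\qquad\Lambda=e^{96},\qquad\rho_l=\Lambda^{-l}\quad(l\in\mathbb Z).$$

For $w\in\mathcal S$ and $l\ge0$, let $w_l$ be the rounding of $w$ to $\rho_l\mathbb Z^d$, with a fixed rule for ties. For $l<0$, set $w_l=w_0$. Thus $\|w_l-w\|_\infty\le\rho_l/2$ for all $l$. Define

$$\Delta(x)=\|\bar x-w\|_1/d.$$

A family of problems indexed by $w\in\mathcal S$ is *$(\theta,m)$-masked* if, whenever $0\le D<m$ and $\Delta(x)>17\rho_{D+1}$, every gradient $v=\nabla f_i(x)$ has the following properties.

- **(M1)** The data $(i,x,D,w_0,\dots,w_D)$ determine a vector $b$. Together with $\langle b,w\rangle$, they determine $\|v\|$ and a pair $(a,\delta)$ with $\|v-a\|_\infty\le\delta$. These rules are measurable and common to all $w$.
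- **(M2)** Either $v=0$, or (4) holds for some $M>0$.

The next lemma uses a Fano-type change of measure, a standard tool for stochastic optimization [12]. The additional work is to control the exact norms and the changes of scale.

**Lemma 2.** *Consider a $(\theta,m)$-masked family with $m\ge1$ and $0<\theta\le1/4$. If a server with $N$ messages achieves $\mathbf E\|\hat x-w\|^2\le d\rho_m^2$ for every $w\in\mathcal S$, then*

$$N\ge\min\left\{\frac d4,\ \frac{m\omega}{13\theta^2}\right\}.$$

*Proof.* Assume $N\le d/4$, and draw $w$ uniformly from $\mathcal S$. We build an enlarged transcript. It starts with $D=0$ and the announcement of $w_0$. For each query point $x$, and finally for $x=\hat x$, it continues as follows.

1. Announce whether $\Delta(x)\le17\rho_{D+1}$. If so, increase $D$ by one, announce $w_D$, and repeat this step. The whole process stops once $w_m$ is announced.
2. If $x$ is a query, announce $\langle b,w\rangle$ and then $Z$.

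By (M1), this transcript determines the server's messages. Let $\mathbb P$ be the joint law of $w$, the server's randomness and the transcript. Let $E$ be the event that a point is announced at level $m$ and lies within $\rho_m\sqrt d/2$ of $w$. By Markov's inequality, $\Delta(\hat x)\le\sqrt2\rho_m$ with probability at least $1/2$. Therefore $\mathbb P(E)\ge1/2$.

Each announced $w_D$ lies in

$$\{y\in\rho_D\mathbb Z^d:\|y-\bar x\|_1\le17.5\,d\rho_D\},\tag{5}$$

where $x=0$ for the initial announcement. The cubes of side $\rho_D$ centered at these points lie in an $\ell_1$ ball of radius $18d\rho_D$. The set (5) thus has at most $(36d)^d/d!\le e^{5d}$ elements.

Define a second law $\mathbb Q$ with the same prior and the same server. Under $\mathbb Q$, the answers in step 1 are fair coin tosses, the announced points are uniform on (5), and $\langle b,w\rangle$ is still reported truthfully. The vector $Z$ is drawn from the law $\Pi$ of Lemma 1, or is zero if the computed norm is zero. On inconsistent data, we extend the rules arbitrarily, without using $w$.

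There are at most $N+m+1$ answers and $m+1$ announced points. The chain rule and Lemma 1 give

$$\begin{aligned}\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2&\le(N+m+2)\log2+5d(m+1)+13N\theta^2d/\omega\\&\le11md+13N\theta^2d/\omega.\end{aligned}\tag{6}$$

Next we bound $\mathbb Q(E)$. Fix all randomness other than $w$. The process then sees $w$ only through at most $N$ adaptively chosen linear measurements. Append the last announced point as one more measurement direction. Project the directions onto $\mathbf 1^\perp$, orthonormalize them in order, and pad the list to length $N+1$.

Given the earlier measurements, the unmeasured component of $w$ is uniform on a sphere in their orthogonal complement. The $N+1$ measurements therefore have the same joint law as for fixed directions. On $E$, the remaining component has squared length at most $d\rho_m^2/4$. It lies in a space of dimension $d'=d-N-2\ge d/2$.

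We use the following estimate [13, Lemma 2.2]. If $Y$ is the squared length of the projection of a uniform unit vector in $\mathbb R^{d-1}$ onto a $d'$-dimensional subspace, then

$$\Pr\big(Y\le ud'/(d-1)\big)\le(eu)^{d'/2}\qquad\text{for }0<u<1.$$

Taking $u=\rho_m^2/2$ yields $\mathbb Q(E)\le\rho_m^{d/4}=e^{-24md}$. By data processing,

$$\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2\ge\mathbb P(E)\log\frac1{\mathbb Q(E)}\ge12md.$$

Comparing with (6) proves the claim. □

For the upper bounds we use a known two-phase schedule [4], closely related to that of [1].

**Lemma 3.** *Suppose that (2) holds whenever $0<\gamma_k\le\gamma\le1/A$, and that $V_0\le U$ and $0<\epsilon\le U$. Use the step-size $\gamma$ for $\lceil\log(2U/\epsilon)/(A\gamma)\rceil$ iterations. Then use $2/(Au_j)$, where $u_j=j+2/(A\gamma)$ for $j=0,1,\dots$. After $\lceil8B/(A^2\epsilon)\rceil$ further iterations, $V_k\le\epsilon$.*

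*Proof.* The first phase gives $V_k\le\epsilon/2+B\gamma/A$. After $j$ further iterations, $V_k\le\epsilon/2+4B/(A^2u_j)$. This follows by induction from $(1-2/u)/u+1/u^2\le1/(u+1)$. □

## 3. APPLICATIONS: STRONGLY CONVEX OPTIMIZATION WITH MEMORYLESS WORKERS

We now minimize $F=\frac1n\sum_if_i$ under the two assumptions of [1].

**Assumption 1.** *Each $\nabla f_i$ is $L$-Lipschitz on $\mathbb R^d$.*

**Assumption 2.** *The average $F$ is $\mu$-strongly convex.*

Let $\kappa=L/\mu$, and let $x^\star$ minimize $F$, with $F^\star=F(x^\star)$. The class $\mathcal P_2$ consists of the problems that satisfy these assumptions and

$$F(0)-F^\star\le\frac{\mu R^2}2,\qquad\frac1n\sum_{i=1}^n\|\nabla f_i(x^\star)\|^2\le\sigma^2.$$

Its subclass $\mathcal P_1$ also requires every $f_i$ to be convex. A server *solves* a class if $\mathbf E\|\hat x-x^\star\|^2\le\epsilon$ on every member. Throughout this section, for a sufficiently large absolute constant $C$, we assume

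$$n\ge2,\qquad\omega\ge20,\qquad\kappa\ge C,\qquad R^2/\epsilon\ge C.\tag{7}$$

In each construction, $\lfloor n/2\rfloor$ workers hold a function $f_+$ and equally many hold $f_-$. A remaining worker holds zero.

QSGD commutes with positive scaling. In Sections 3.1 and 3.2 we may therefore fix $L$ freely and take $R^2=90d$. There we set $m=\lfloor\log(d/\epsilon)/(2\log\Lambda)\rfloor$, so that

$$\epsilon\le d\rho_m^2,\qquad m\ge1,\qquad m\ge c\log(R^2/\epsilon).\tag{8}$$

### 3.1. Convex Local Losses

Our first example keeps every gradient within an angle $\mathcal O(\kappa^{-1/2})$ of $\pm\mathbf 1$, wherever the server queries.

**Theorem 1.** *Under (7), even for $\sigma=0$, any server that solves $\mathcal P_1$ needs*

$$N\ge\min\{d/4,\ c\,\omega\kappa\log(R^2/\epsilon)\}.$$

*Proof.* Set $L=1$, $\alpha=6/\sqrt\kappa$ and $\mathbf e=\mathbf 1/\sqrt d$. For $y\in\mathbb R^d$, write $t=\langle\mathbf e,y\rangle$ and $r=\|\bar y\|$. Let $K_\alpha$ be the cone $\{r\le\alpha t\}$, and define

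$$\phi_\alpha(y)=\tfrac12\|\mathrm{proj}_{K_\alpha}y\|^2=\begin{cases}0,&t+\alpha r\le0,\\ \|y\|^2/2,&r\le\alpha t,\\ \dfrac{(t+\alpha r)^2}{2(1+\alpha^2)},&\text{otherwise.}\end{cases}$$

This is half the squared distance to the polar cone. It is convex, and its gradient $\mathrm{proj}_{K_\alpha}y$ is 1-Lipschitz. Put

$$\phi=\tfrac12(\phi_\alpha+\phi_{2\alpha}),\qquad f_\pm(x)=\phi(\pm(x-w)),\qquad w\in\mathcal S.$$

All losses are convex, 1-smooth and minimized at $w$.

We first check strong convexity. In the interior of $K_{2\alpha}$ we have $\nabla^2\phi\succeq I/2$. At points outside $K_{2\alpha}$ with $t>0$, the third formula applies to both cones. With $u=\bar y/r$, and $P$ the projector onto $\{\mathbf e,u\}^\perp$,

$$(1+\alpha^2)\nabla^2\phi_\alpha=(\mathbf e+\alpha u)(\mathbf e+\alpha u)^T+\frac{\alpha(t+\alpha r)}rP.$$

The coefficient of $P$ is at least $\alpha^2$. In the basis $(\mathbf e,u)$, the rank-one terms for $\alpha$ and $2\alpha$ sum to

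$$\begin{pmatrix}2&3\alpha\\3\alpha&5\alpha^2\end{pmatrix}.$$

This matrix has determinant $\alpha^2$ and trace at most 3, so its eigenvalues are at least $\alpha^2/3$. Hence $\nabla^2\phi\succeq\alpha^2I/12$ almost everywhere on $\{t>0\}$.

Each sign is held by at least $n/3$ workers, so $F$ is strongly convex with parameter $\alpha^2/36=\mu$. Moreover, $F(0)-F^\star\le5\alpha^2d/4=\mu R^2/2$. The problem belongs to $\mathcal P_1$.

We next check masking. Let $y=x-w$ with $\Delta(x)>17\rho_{D+1}$, so that $r>17\sqrt d\rho_{D+1}$. Since $\nabla\phi$ takes values in $K_{2\alpha}$,

$$v=\nabla f_\pm(x)=\pm\nu\mathbf e+\lambda(\bar x-w),\qquad0\le\lambda r\le2\alpha\nu,$$

where $\nu$ and $\lambda$ depend only on $(\pm t,r)$. Here $t=\langle\mathbf e,x\rangle$ and $r^2=\|\bar x\|^2-2\langle\bar x,w\rangle+d$. Thus (M1) holds with

$$b=\bar x,\qquad a=\pm\nu\mathbf e+\lambda(\bar x-w_D),\qquad\delta=\lambda\rho_D/2.$$

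If $\nu=0$, then $v=0$. Otherwise take $M=\nu/(2\sqrt d)$. Then $\delta/M\le2\alpha\Lambda/17$. At most $\lambda^2r^2/M^2\le16\alpha^2d$ indices satisfy $\lambda|\bar x^j-w^j|>M$, and the others have $M\le|v^j|\le3M$.

So (M2) holds with $\theta=\alpha\Lambda=6\Lambda/\sqrt\kappa\le1/4$. Lemma 2 and (8) complete the proof. □

### 3.2. General Smooth Local Losses

Without individual convexity, the two groups can carry much larger masks that cancel in the sum. The mask itself could then reveal the solution. We prevent this by making its dependence on $w_l$ invisible unless the query is already close to $w_l$.

**Theorem 2.** *Under (7), even for $\sigma=0$, any server that solves $\mathcal P_2$ needs*

$$N\ge\min\{d/4,\ c\,\omega\kappa^2\log(R^2/\epsilon)\}.$$

*Proof.* Let $\chi(h)$ equal 1 for $h\le3$, equal $\cos^2((h-3)/8)$ for $3\le h\le3+4\pi$, and vanish for larger $h$. Define $G(u,h)=u-\chi(h)\tanh u$. Its gradient is bounded and Lipschitz, and

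$$G_u=1-\chi+\chi\tanh^2u\ge\max\{1-\chi,\tanh^2u\},\qquad|G_h|\le\tfrac14\sqrt{1-\chi}\,|\tanh u|\le\tfrac14G_u.\tag{9}$$

With $\tau=\frac1d\sum_jx^j$, set

$$h_l(x)=\frac1d\sum_{j=1}^d\sqrt{1+\Big(\frac{\bar x^j-w_l^j}{\rho_l}\Big)^2},\qquad g_l(x)=d\rho_l^2\,G(\tau/\rho_l,h_l(x)),$$

$$g=\sum_{l=-\infty}^mg_l,\qquad f_\pm(x)=\mu\|x-w\|^2\pm g(x).$$

We first check smoothness. Since $\Delta(x)/\rho_l-1/2\le h_l(x)\le\Delta(x)/\rho_l+3/2$, each level falls into one of three cases.

- If $\Delta(x)>17\rho_l$, then $g_l=d\rho_l\tau$ near $x$. Its gradient is $\rho_l\mathbf 1$ and its Hessian is zero.
- If $\Delta(x)\le\rho_l$, then $g_l=d\rho_l^2(u-\tanh u)$ near $x$, where $u=\tau/\rho_l$. Its Hessian has norm at most $2\min\{|u|,1/|u|\}$. These bounds sum to an absolute constant, because the $\rho_l$ are geometric.
- At most one level remains. Its Hessian is bounded by an absolute constant almost everywhere. Indeed, $\nabla(\tau/\rho_l)$ and $\nabla h_l$ have norm at most $1/(\rho_l\sqrt d)$, and $\|\nabla^2h_l\|\le1/(d\rho_l^2)$.

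The second case also shows that the series and its first two derivatives converge locally uniformly as $l\to-\infty$. Thus $\nabla g$ is $C_g$-Lipschitz for an absolute constant $C_g$. Take $L=C_g+1$. Since $2\mu=2L/\kappa\le1$, Assumption 1 holds.

At $x=w$, every level is in the second case with $u=0$, so all local gradients vanish. Finally,

$$F(x)=\frac{2\lfloor n/2\rfloor}n\,\mu\|x-w\|^2,$$

and the problem belongs to $\mathcal P_2$.

We next check masking. Suppose $0\le D<m$ and $\Delta(x)>17\rho_{D+1}$. All levels $l>D$ are in the first case, so $x,w_0,\dots,w_D$ determine $\nabla g(x)$. With $b=2\mu x\pm\nabla g(x)$ we have

$$v=b-2\mu w,\qquad\|v\|^2=\|b\|^2-4\mu\langle b,w\rangle+4\mu^2d.$$

This gives (M1), with $a=b-2\mu w_D$ and $\delta=\mu\rho_D$.

Let $W=\sum_{l\le m}\rho_lG_u(\tau/\rho_l,h_l)$. Since $\|\nabla h_l\|_\infty\le2/(d\rho_l)$, (9) implies

$$W/2\le\partial_jg(x)\le3W/2\qquad\text{for every }j.\tag{10}$$

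We need three lower bounds on $W$:

$$W\ge\rho_{D+1},\qquad W\ge\frac{\Delta(x)}{17\Lambda},\qquad W\ge\frac{|\tau|}{2\Lambda}.$$

The first comes from level $D+1$, where $G_u=1$. The second comes from the smallest $l$ with $17\rho_l<\Delta(x)$. The third follows from the first if $|\tau|\le\rho_m$. Otherwise, use the level with $\rho_l<|\tau|\le\Lambda\rho_l$, where $G_u\ge\tanh^21>1/2$.

It follows that $\|x-w\|_1\le19\Lambda Wd$. Take $M=W/4$. At most $152\Lambda\mu d$ indices satisfy $2\mu|x^j-w^j|>M$. By (10), the others have $M\le|v^j|\le7M$. Also $\delta\le4\Lambda\mu M$.

So (M2) holds with $\theta=152\Lambda L/\kappa\le1/4$. Lemma 2 and (8) complete the proof. □

### 3.3. Heterogeneous Gradients

The next result shows that the $1/k$ rate cannot be improved on either class. It uses Assouad's method [14] and does not restrict $N$ in terms of $d$.

**Theorem 3.** *Under (7), if $\sigma^2\ge224\mu^2\epsilon$, any server that solves $\mathcal P_1$ needs*

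$$N\ge\frac{\omega\sigma^2}{2240\,\mu^2\epsilon}.$$

*Proof.* Put $\varrho^2=7\epsilon/d$ and $\beta=\sigma/\sqrt{2d}$, so that $4\mu\varrho\le\beta$. For $\xi\in\{-1,1\}^{\lfloor d/2\rfloor}$, let $w=\varrho(\xi_1,-\xi_1,\xi_2,-\xi_2,\dots)$, with a final zero if $d$ is odd. Define

$$v=\beta\mathbf 1-2\mu w,\qquad f_+(x)=\langle v,x\rangle,\qquad f_-(x)=\mu\|x\|^2-\beta\langle\mathbf 1,x\rangle.$$

The minimizer is $w$, where $\nabla f_\pm=\pm v$. The value $\|v\|^2$ does not depend on $\xi$ and lies in $[d\beta^2,5d\beta^2/4]$. Also $F(0)-F^\star\le7\mu\epsilon$. These problems therefore belong to $\mathcal P_1$.

Only the vector $Z$ sent for $f_+$ depends on $\xi$. Its entries are Bernoulli variables with parameters in $[0.44/\omega,1.5/\omega]$. Flipping one sign changes two parameters, each by at most $4\mu\varrho/(\beta\omega)$. By the $\chi^2$ bound, this contributes relative entropy at most

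$$\frac{80\mu^2\varrho^2}{\beta^2\omega}=\frac{1120\mu^2\epsilon}{\sigma^2\omega}$$

per message. If the claimed bound fails, Pinsker's inequality shows that neighboring sign vectors give transcripts within total variation $1/2$.

For uniform $\xi$, every estimate of a given sign then errs with probability at least $1/4$. Estimate each sign by the nearest choice for the corresponding coordinate pair of $\hat x$. An error contributes at least $2\varrho^2$ to $\|\hat x-w\|^2$. The average risk is thus at least $\lfloor d/2\rfloor\varrho^2/2>\epsilon$, a contradiction. □

### 3.4. Matching Step-Size Schedules

For $p\in\{1,2\}$, define

$$T_p=\frac\omega n\left[\kappa^p\log\frac{R^2}\epsilon+\frac{\sigma^2}{\mu^2\epsilon}\right].$$

**Theorem 4.** *Under (7), method (1) with $x_0=0$ and the schedule of Lemma 3 solves $\mathcal P_p$ in $\mathcal O(T_p+\kappa\log(R^2/\epsilon))$ rounds. With server momentum, $\mathcal O(T_p+\sqrt\kappa\log(R^2/\epsilon))$ rounds suffice.*

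*Proof.* We have

$$\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(x^\star)\|^2\le2L\kappa^{p-1}(F(x)-F^\star).$$

For $p=1$ this is the standard inequality for smooth convex functions. For $p=2$ it follows from Assumptions 1 and 2. By (3) and independence, $\hat g(x)=\frac1n\sum_iQ(\nabla f_i(x))$ has variance

$$\Sigma(x)\le\mathcal L(F(x)-F^\star)+\varsigma^2,\qquad\mathcal L=\frac{4\omega L\kappa^{p-1}}n,\qquad\varsigma^2=\frac{2\omega\sigma^2}n.$$

For (1), expand $\|x_{k+1}-x^\star\|^2$ and use strong convexity and $\|\nabla F\|^2\le2L(F-F^\star)$. With $V_k=\mathbf E\|x_k-x^\star\|^2$, this gives

$$V_{k+1}\le(1-\mu\gamma_k)V_k-\gamma_k\big(2-\gamma_k(2L+\mathcal L)\big)\mathbf E[F(x_k)-F^\star]+\gamma_k^2\varsigma^2.$$

Lemma 3 applies with $A=\mu$, $B=\varsigma^2$, $\gamma=1/(2L+\mathcal L)$ and $U=R^2$.

For momentum, start from $x=z=0$. Given $0<a\le\min\{\kappa^{-1/2},\mu/(2\mathcal L)\}$, define $y$ by $(1-a/2)(y-x)=a(1-a)(z-y)$ and update

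$$x^+=y-\frac{a^2}\mu\hat g(y),\qquad z^+=(1-a)z+ay-\frac a\mu\hat g(y).$$

Let $\Phi=F(x)-F^\star+\frac\mu2\|z-x^\star\|^2$. Apply smoothness to $F(x^+)$ and expand the square for $z^+$. The terms in $\|\nabla F(y)\|^2$ cancel, leaving

$$\begin{aligned}\mathbf E\Phi^+\le{}&F(y)-F^\star+\frac{a^2}\mu\Sigma(y)+\frac{(1-a)\mu}2\|z-x^\star\|^2-a(1-a)\langle\nabla F(y),z-y\rangle\\&+a\Big[\frac\mu2\|y-x^\star\|^2-\langle\nabla F(y),y-x^\star\rangle\Big].\end{aligned}$$

The bracket is at most $F^\star-F(y)$, and $a^2\mathcal L/\mu\le a/2$. The definition of $y$ and the inequality $F(y)-\langle\nabla F(y),y-x\rangle\le F(x)$ now give

$$\mathbf E\Phi^+\le(1-a/2)\Phi+a^2\varsigma^2/\mu.$$

This is (2) with step-size $a$, $V=2\mathbf E\Phi/\mu$, $A=1/2$ and $B=2\varsigma^2/\mu^2$. Apply Lemma 3 with $U=2R^2$ and output $z$. □

**Corollary 1.** *Assume (7) and $d\ge\omega\kappa^p\log(R^2/\epsilon)$. Every server that solves $\mathcal P_p$ needs $\Omega(T_p)$ rounds. The optimal number of rounds is $\Theta(T_p)$ if $n\le\omega\kappa^{p-1/2}$, and method (1) attains it if $n\le\omega\kappa^{p-1}$.*

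*Proof.* Combine Theorems 1–3, using $N=nk$ and $\mathcal P_1\subset\mathcal P_2$. If $\sigma^2<224\mu^2\epsilon$, the first term of $T_p$ dominates the second. Theorem 4 gives the upper bounds. □

## 4. COMPARISON OF COMPLEXITY BOUNDS

The table compares round complexities for $\sigma=0$ and $n\le\omega$, omitting logarithmic factors. The last two rows hold under the conditions of Corollary 1.

| Setting | Rounds | Source |
|---|---|---|
| One memoryless worker | $\mathcal O(\omega\sqrt\kappa)$ | [5] |
| Workers with memory, convex losses | $\mathcal O(\omega+\omega\sqrt{\kappa/n})$ | [5] |
| $n\ge2$ memoryless workers, convex losses | $\Theta(\omega\kappa/n)$ | Corollary 1 |
| $n\ge2$ memoryless workers, general smooth losses | $\Theta(\omega\kappa^2/n)$ | Corollary 1 |

Acceleration is lost as soon as there are two memoryless workers. For $\kappa\gg n$, worker memory saves a factor of order $\sqrt{\kappa/n}$ or more, even though the local gradients all vanish at the optimum.

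The last row also shows that Theorem 2 of [1] needs a further hypothesis, such as convexity of each $f_i$. As stated under Assumptions 1 and 2, it would give $\mathcal O(\omega\kappa\log(R^2/\epsilon))$ rounds when $\sigma=0$. Our Theorem 2 rules this out for every server when $\kappa\gg n$ and $d$ is large. A $\kappa^2$ term is familiar from upper bounds for sums of nonconvex functions [15], where acceleration can reduce it. With memoryless QSGD workers it is unavoidable.

## 5. CONCLUSIONS

We determined the round complexity of memoryless QSGD up to absolute constants, under the conditions of Corollary 1. When $n\le\omega$, a constant step-size followed by a $1/k$ decay is optimal among all servers. Any further gain in order must come from changing the workers or narrowing the problem class.

The constants in our lower bounds are far from practical. The dimension restriction in Theorems 1 and 2 arises because each exact norm can reveal one linear measurement of the solution. Our results do not determine the complexity in low dimension, with individually strongly convex losses, or when the server shares the quantizer's randomness.
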